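\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs}
\def\bX{{\bm X}}
\def\Var{{\rm Var}}
\def\SE{{\rm SE}}

\title{\textbf{Sharp Limits of Covariate Adjustment for Uniformly Valid Wilcoxon Two Sample Tests}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate calibration multiplies the Pitman efficiency of the Wilcoxon-Mann-Whitney test by $1/(1-R^2)$, where $R^2$ is the share of rank variance explained. This factor is unbounded. We study how much of it can be kept by tests whose level holds uniformly over the null hypothesis, under randomization with finitely many strata and fixed allocation proportions. For small shifts of an absolutely continuous unimodal density, no covariates can reduce a required sample size $N$ below an explicit multiple of $\sqrt N$, and the constant is sharp. Next, consider a scalar prognostic score for which $n(1-R^2)$ has a positive limit and whose residuals are asymptotically unpredictable and satisfy a fourth moment condition. The nominal power for the Wilcoxon effect is then attainable if and only if this limit reaches a threshold, about 65.6 for two equal arms at one-sided level 2.5\%. Below the threshold, a rank test with a corrected critical value is asymptotically most powerful outside an explicit range of small effects. For the hypothesis of equal distributions, we find the exact asymptotic power envelope in an additive model with a strong score.
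\end{abstract}

\section{Introduction}

A trial assigns $n$ independent units to $J\ge2$ treatments in target proportions $\pi_1,\dots,\pi_J>0$. Unit $i$ has baseline covariates $\bX_i$, receives treatment $A_i$, and shows the outcome $Y_{iA_i}$. The outcome $Y_t$ under treatment $t$ has a continuous distribution $F_t$. Treatments $j$ and $k$ are compared through the Wilcoxon effect
$$\theta=\int F_j\,dF_k ,$$
which is estimated by the fraction of between-arm pairs in which arm $k$ has the larger outcome. Under simple randomization, the Wilcoxon-Mann-Whitney test of $F_j=F_k$ has its stated level at every sample size and for every null law.

Lou et al.\ (2026a) calibrate this statistic on the covariates. Their Theorem 2 gives the Pitman efficiency $1/(1-R^2)$ relative to the unadjusted test. Here $R^2$, which is $12\bm\beta^\top\bm\Sigma\bm\beta$ in their notation, is the squared multiple correlation between $F_j(Y_j)$ and $\bX$. Read as a planning rule, this says that a trial of size $N$ can be replaced by one of size $N(1-R^2)$, however close $R^2$ is to 1. Later work obtains first order efficiency guarantees by empirical likelihood (Lou et al., 2026b) and for general pairwise comparisons in finite populations (Chen and Li, 2026). Ghosh et al.\ (2026) study ranks of regression residuals, mainly under a constant treatment effect. These results do not say how much of the gain is compatible with controlling the level over the whole marginal null hypothesis.

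The closest work on that question concerns bounded means. Rare observations can move a mean without appearing in the sample, as in Bahadur and Savage (1956) and in the rule of three (Hanley and Lippman-Hand, 1983). At a fixed distribution with positive variance, protection against them is free to first order (Romano and Wolf, 2000; Ming et al., 2026; Martinez-Taboada and Ramdas, 2026). When the variance is small, empirical Bernstein bounds add a term of order $1/n$ (Maurer and Pontil, 2009). Sandoval et al.\ (2026) give rate-optimal intervals for treatment effects, including variance-adaptive ones. We know of no earlier result giving the best possible power when the standard error is itself of order $1/n$. That is the case which decides how far covariate adjustment can go, and it is the subject of this paper.

Section 2 bounds the power of every uniformly valid test in terms of $F_j$ and $F_k$ alone. For small shifts of an absolutely continuous unimodal density, the bound gives a sharp square-root limit on the sample size. Section 3.1 constructs a uniformly valid adjusted rank test for a scalar prognostic score. Section 3.2 finds, under the strong-score condition (C), the exact value of $n(1-R^2)$ at which the nominal power becomes unattainable. It also shows that our test is optimal outside a range of small effects. Section 3.3 gives the power envelope for $F_j=F_k$ in an additive model. Sections 4 and 5 contain numerical values and a finite sample example. The limit theorems of Lou et al.\ concern a fixed $R^2$ and a fixed null law, so our bounds do not contradict them.

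\section{A Ceiling on Covariate Adjustment}

We write $\pi_*=\min(\pi_j,\pi_k)$ and $\omega^2=\pi_j^{-1}+\pi_k^{-1}$. The standard normal distribution function is $\Phi$, and $z_a=\Phi^{-1}(1-a)$. The level is $\alpha\in(0,1)$.

\subsection{Randomization and valid tests}

The vectors $(\bX_i,Y_{i1},\dots,Y_{iJ})$ are a random sample from a law $P$, which may change with $n$. Let $Z$ be a function of $\bX$ with finitely many levels. In all statements about power, the law of $Z$ does not change with $n$.

\begin{description}
\item[(D)] Given all covariates and outcomes, the law of $(A_1,\dots,A_n)$ depends only on $(Z_1,\dots,Z_n)$, and not on $P$. For all $z$ and $t$, $n_{zt}/n_z\to\pi_t$ in probability, where $n_z$ counts the units with $Z_i=z$ and $n_{zt}$ counts those among them with $A_i=t$.
\end{description}

This is the condition of Lou et al.\ (2026a) without their requirement on individual assignment probabilities.

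A test $\phi$ is any function of the observed data with values in $[0,1]$. We call a sequence of tests \emph{valid} for a null hypothesis if
$$\limsup_{n\to\infty}\ \sup_{P\ {\rm null}}E_P\,\phi\le\alpha .$$
Tests of exact level $\alpha$ are valid. Our bounds on power use only null laws that have the same covariate distribution as the alternative, so they also hold when that distribution is known.

\subsection{Hiding an effect in rare responses}

Let $f_j$ and $f_k$ be densities of $F_j$ and $F_k$ with respect to a common measure, and put
$$d=\tfrac12\int|f_j-f_k|,\qquad w=\min(1,f_j/f_k).$$
Modify the alternative as follows. Keep $Y_k$ with probability $w(Y_k)$, and otherwise replace it by an independent draw from the density $(f_j-f_k)_+/d$. The modified outcome has density $\min(f_j,f_k)+(f_j-f_k)_+=f_j$, so the modified law $P_0$ is null. Under a positive shift, $P_0$ describes a treatment that helps most units slightly and harms a few severely. Restricting to the event that no observed outcome is replaced gives
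\begin{equation}\label{key}
E_{P_0}\,\phi\ \ge\ E_P\Big\{\phi\prod_{i:A_i=k}w(Y_{ik})\Big\}.
\end{equation}
The covariates do not appear in the product.

\subsection{The square-root limit}

\noindent{\bf Theorem 1.} The following hold for arbitrary covariates.
\begin{enumerate}
\item[(i)] Suppose that assignments are independent of covariates and outcomes, arm $k$ has fixed size $n_k$, and $0<d<1$. If a test has level at most $\alpha$ at every law with $F_j=F_k$, then its power $p$ satisfies
$$p\le\alpha(1-d)^{-n_k}+\{p(1-p)(\rho^{n_k}-1)\}^{1/2},\qquad \rho=\frac{E\,w^2(Y_k)}{(1-d)^2}.$$
\item[(ii)] Assume (D), $n\int(\sqrt{f_j}-\sqrt{f_k})^2\to0$, and $n\pi_*d\to\lambda<\infty$. Every test valid for $F_j=F_k$ has $\limsup E_P\,\phi\le\alpha e^\lambda$.
\item[(iii)] Assume (D). Let $F_j$ have a fixed, absolutely continuous, unimodal density $f$, and let $F_k(y)=F_j(y-\delta_n)$ with $\delta_n>0$. If a test valid for $F_j=F_k$ has $\liminf E_P\,\phi\ge p$, where $\alpha<p\le1$, then
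\begin{equation}\label{floor}
\liminf_{n\to\infty}n\delta_n\ \ge\ \frac{\log(p/\alpha)}{\pi_*\max f}.
\end{equation}
Conversely, let $\delta_n=\gamma/n$ with $\gamma$ larger than the right side. If $Y_j$ is a component of $\bX$ and $Y_k=Y_j+\delta_n$, then some valid test has limiting power $p$.
\end{enumerate}

All proofs are in the Appendix. We add three comments.
\begin{enumerate}
\item[(a)] Pitman's formula gives the unadjusted test the sample size $N=\omega^2(z_\alpha+z_{1-p})^2/\{12\delta_n^2(\int f^2)^2\}$. Hence (\ref{floor}) says that
$$\liminf\frac{n}{\sqrt N}\ \ge\ \frac{\sqrt{12}\int f^2}{\max f}\cdot\frac{\log(p/\alpha)}{\pi_*\omega\,(z_\alpha+z_{1-p})}.$$
For normal outcomes, two equal arms, $\alpha=0.025$ and $p=0.9$, the right side is about 2.7.
\item[(b)] The bounds apply to tests that use the data from all $J$ arms, and they are the same for all schemes satisfying (D).
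\item[(c)] The ceiling comes from the marginal form of the null hypothesis. It disappears if the null instead requires equal outcome laws given $\bX$. Under complete randomization in the example of (iii), a permutation test of that smaller hypothesis has power 1 for every $\delta_n>0$ once $\binom{n_j+n_k}{n_k}\ge1/\alpha$.
\end{enumerate}

\section{Inference}

Let $S$ be a prespecified scalar function of $\bX$, such as a prognostic score. In this section all laws, null or alternative, give $S$ a continuous distribution $F_S$. Put $V=F_S(S)$, and let $R$ be the correlation between $F_k(Y_j)$ and $V$.

\subsection{Testing}

We first extract two independent samples from the trial, using a coupling of the kind found in Bugni et al.\ (2018). Let $m_t=\lfloor(1-\eta_n)n\pi_t\rfloor$ with $\eta_n\downarrow0$, and let $m=\min(m_j,m_k)$. Let $m_{zj}$ count level $z$ among $Z_1,\dots,Z_{m_j}$, and let $m_{zk}$ count it among the next $m_k$ values of $Z$. For $t=j,k$, keep the first $m_{zt}$ units with $Z_i=z$ and $A_i=t$. If some cell has too few units, do not reject.

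For the analysis, fill any shortfall with independent draws from the law of the cell. The two count vectors are independent multinomials. Given all $Z_i$ and $A_i$, the retained observations are independent with their cell laws. Up to ordering, we therefore have two independent random samples of sizes $m_j$ and $m_k$. A level bound for these samples holds for the trial under every scheme. Under (D), the probability of a shortfall tends to 0 if $\eta_n$ decreases slowly enough, and we assume that it does. For example, $\eta_n=n^{-1/3}$ suffices when $n_{zt}-\pi_tn_z=O_p(\sqrt n)$.

Let $U^Y$ and $U^S$ be the Wilcoxon two sample statistics of the retained outcomes and scores. For a retained unit $i$, take the fraction of outcomes in the other arm that lie below its own, and center this fraction within its arm. Call the result $\hat u_i$, and define $\hat v_i$ in the same way from $S$. With
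$$\langle x,y\rangle=\sum_{t=j,k}m_t^{-2}\sum_{i\in{\rm arm}\,t}x_iy_i,\qquad \|x\|^2=\langle x,x\rangle,$$
and $0/0=0$, set
$$\hat b=\frac{\langle\hat u,\hat v\rangle}{\|\hat v\|^2},\qquad \hat e=\hat u-\hat b\hat v,\qquad \widetilde U=U^Y-\hat b\,(U^S-\tfrac12),\qquad \SE=\|\hat e\|.$$
Adjustment for covariate ranks goes back to Quade (1967), and the standard error is of the type in DeLong et al.\ (1988). What is new is the rejection rule. For $c\ge0$ define
\begin{equation}\label{crit}
t_\alpha(c)=\sup_{0\le\lambda<\log(1/\alpha)}\big(\lambda+c\,z_{\alpha e^\lambda}\big).
\end{equation}
We reject when
\begin{equation}\label{test}
m(\widetilde U-\tfrac12)>t_\alpha(m\,\SE)\qquad\text{and}\qquad \max_i|\hat e_i|\le\frac{1+m\,\SE}{\log n}.
\end{equation}

To see where (\ref{crit}) comes from, suppose that a null law produces $\lambda$ large residuals on average. With probability about $e^{-\lambda}$ none is observed. On that event $m\widetilde U$ is biased by at most about $\lambda$, and the test can afford the conditional level $\alpha e^\lambda$.

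The function $t_\alpha$ is continuous, with $t_\alpha(0)=\log(1/\alpha)$ as in the rule of three. In terms of $x=z_{\alpha e^\lambda}\le z_\alpha$, the objective in (\ref{crit}) is the strictly concave function $\log[\{1-\Phi(x)\}/\alpha]+cx$. Put
$$c_\alpha=\Phi'(z_\alpha)/\alpha .$$
If $c\ge c_\alpha$, the maximizer is $\lambda_c=0$, and $t_\alpha(c)=cz_\alpha$ is the usual critical value. If $0<c<c_\alpha$, let $x_c$ solve $\Phi'(x)/\{1-\Phi(x)\}=c$. The maximizer is then $\lambda_c=\log[\{1-\Phi(x_c)\}/\alpha]>0$, and $t_\alpha(c)=\lambda_c+cx_c>cz_\alpha$.

To describe a strong score, define
$$u_k=F_j(Y_k)-\theta,\qquad u_j=F_k(Y_j)-(1-\theta),\qquad v=V-\tfrac12,\qquad e_t^\circ=u_t-v.$$
\begin{description}
\item[(C)] The law of $\bX$ is fixed. There are constants $r>0$ and $h>0$ such that $n(\theta-\frac12)\to\omega rh$ and, for $t=j,k$,
$$nE(e_t^\circ)^2\to r^2,\qquad E(e_t^\circ)^4=O(n^{-2}),\qquad nE\big[\{E(e_t^\circ\mid\bX)\}^2\big]\to0 .$$
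\end{description}
Condition (C) allows heteroscedastic and nonnormal residuals; Section 3.3 gives examples. Under (C) we write $c=\pi_*\omega r$. Since $E(e_t^\circ v)=o(n^{-1/2})$, we have $n(1-R^2)\to12r^2$. The first order variance formula $\omega^2(1-R^2)/(12n)$ therefore predicts the power $\Phi(h-z_\alpha)$, which we call the \emph{nominal power}.

\medskip\noindent{\bf Theorem 2.} Assume (D).
\begin{enumerate}
\item[(i)] Test (\ref{test}) is valid for $\theta\le\frac12$, and hence for $F_j=F_k$.
\item[(ii)] Let the law of $(\bX,Y_j)$ be fixed, let $Y_k=Y_j+\gamma n^{-1/2}$, and let the Spearman correlation $R_0$ of $Y_j$ and $S$ satisfy $R_0^2<1$. Then $\sqrt n(\widetilde U-\theta)$ converges in distribution to $N\{0,\omega^2(1-R_0^2)/12\}$. With probability tending to 1, test (\ref{test}) agrees with the test that rejects when $\widetilde U-\frac12>z_\alpha\SE$.
\item[(iii)] Under (C), the power of test (\ref{test}) converges to $\Phi\{h-t_\alpha(c)/c\}$.
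\end{enumerate}

By (ii), at a fixed $R_0$ the test has the Pitman efficiency that Lou et al.\ obtain with the covariate $V$. It is also invariant to increasing transformations of the outcome and of the score. The level statement in (i) is uniform but asymptotic. We give no rate of convergence, and the factor $\log n$ in (\ref{test}) has not been tuned for small samples.

\subsection{Comparison with all valid tests}

The next result applies to every test of the Wilcoxon effect, whether or not it is based on ranks. It thus also applies to confidence intervals for $\theta$ with uniform coverage.

\medskip\noindent{\bf Theorem 3.} Under (C) and (D), every test valid for $\theta=\frac12$ satisfies
\begin{equation}\label{bound}
\limsup_{n\to\infty}E_P\,\phi\ \le\ \inf\big\{\Phi(h-\lambda/c-z_{\alpha e^\lambda}):\ 0\le\lambda\le ch,\ \lambda<\log(1/\alpha)\big\}.
\end{equation}

For two-sided tests the nominal power is $\Pi(h)=\Phi(h-z_{\alpha/2})+\Phi(-h-z_{\alpha/2})$. Put $c_\alpha^*=\sup_{h>0}h^{-1}\log\{\Pi(h)/\alpha\}$.

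\medskip\noindent{\bf Corollary 1.} Assume (C) and (D).
\begin{enumerate}
\item[(i)] For each $h>0$, some test valid for $\theta\le\frac12$ attains the nominal power $\Phi(h-z_\alpha)$ if and only if $c\ge c_\alpha$.
\item[(ii)] If $h\ge\lambda_c/c$, then test (\ref{test}) attains the bound (\ref{bound}).
\item[(iii)] If $c>c_\alpha^*$, one two-sided test valid for $\theta=\frac12$ attains $\Pi(h)$ for every $h>0$. If $c<c_\alpha^*$, there is an $h>0$ at which no such test attains $\Pi(h)$.
\end{enumerate}

For two equal arms, $c^2=\lim n(1-R^2)/12$. At one-sided level 0.025 we have $c_\alpha\approx2.338$, so the threshold for $n(1-R^2)$ is about 65.6. This is also the threshold relevant to each end of an equal-tailed 95\% interval. A two-sided 5\% test need not control the two directional errors separately. Its threshold is about 18.9, since $c^*_{0.05}\approx1.254$.

\subsection{Power envelope for equal distributions}

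The hypothesis $F_j=F_k$ is smaller than $\theta=\frac12$, so scores other than Wilcoxon's may give more power. We find the optimum in the model
\begin{equation}\label{model}
Y_j=S+\sigma n^{-1/2}\varepsilon,\qquad Y_k=Y_j+\gamma/n,\qquad\gamma>0 .
\end{equation}
Here the laws of $\bX$ and $\varepsilon$ are fixed, and $S$ has an absolutely continuous unimodal density $f$. The error $\varepsilon$ is independent of $\bX$, with mean 0, variance 1 and finite fourth moment. The model describes the alternative only; the null remains unrestricted. For $\sigma>0$ and $\lambda\ge0$ define
$$g_\lambda(s)=\Big\{\gamma-\frac{\lambda}{\pi_*f(s)}\Big\}_+,\qquad M(\lambda)=\frac{\{E\,g_\lambda^2(S)\}^{1/2}}{\omega\sigma},$$
with $g_\lambda=0$ where $f=0$.

\medskip\noindent{\bf Theorem 4.} Assume (D) and (\ref{model}) with $\sigma>0$, and let $f$ have a unique maximizer. Then (C) holds with $r^2=\sigma^2\int f^3$ and $h=\gamma\int f^2/(\omega r)$. Every test valid for $F_j=F_k$ has $\limsup E_P\,\phi$ at most
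\begin{equation}\label{env}
\Phi\Big[\min_{0\le\lambda<\log(1/\alpha)}\big\{M(\lambda)-z_{\alpha e^\lambda}\big\}\Big],
\end{equation}
and some valid test has this limiting power. That test compares the arm means of $\psi(Y)-\psi(S)$, where $\psi'$ is proportional to $g_\lambda$ at the minimizing $\lambda$.

\medskip
The optimal test depends on the alternative. We note three consequences of the theorem.
\begin{enumerate}
\item[(a)] The envelope depends on the error law only through its variance. In this regime, no valid test gains from nonnormal errors.
\item[(b)] The term with $\lambda=0$ is $\Phi\{\gamma/(\omega\sigma)-z_\alpha\}$, the power predicted for the analysis of covariance. It is attainable if and only if $\pi_*\omega\sigma\ge c_\alpha\ell$, where $\ell$ is the length of $\{f>0\}$. For a normal score it is never attainable.
\item[(c)] The threshold $c_\alpha$ cannot be lowered, uniformly over $f$, by passing to the hypothesis $F_j=F_k$. Take $f$ to be the Beta$(a,a)$ density and let $a\downarrow1$, adjusting $\sigma$ and $\gamma$ to keep $c$ and $h$ fixed. Then $M(\lambda)\to(h-\lambda/c)_+$. Hence, if $c<c_\alpha$, the envelope is below the nominal power for $a$ close to 1.
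\end{enumerate}

\section{Numerical Values}

Table 1 evaluates (\ref{crit}) and (\ref{bound}); no simulation is involved. The loss of power is slight just below the threshold and grows quickly once $n(1-R^2)$ falls below about 25.

\begin{table}[h]
\centering
\caption{Two equal arms, one-sided $\alpha=0.025$, nominal power 0.90. Test (\ref{test}) attains the bound in every column but the last, where $h<\lambda_c/c$.}
\vspace{2mm}
\begin{tabular}{lccccc}
\toprule
limit of $n(1-R^2)$ & $\ge65.6$ & 48 & 27 & 12 & 3\\
\midrule
$c$ & $\ge2.34$ & 2 & 1.5 & 1 & 0.5\\
critical value $t_\alpha(c)/c$ & 1.96 & 1.99 & 2.23 & 3.03 & 6.14\\
bound (\ref{bound}) on power & 0.900 & 0.894 & 0.844 & 0.585 & 0.126\\
\bottomrule
\end{tabular}
\end{table}

\section{Example}

Let $F_j=N(0,1)$ and $F_k=N(\delta,1)$ with $\delta=0.2$, in a completely randomized trial with two equal arms. At one-sided level 0.025 and power 0.90, Pitman's formula gives $N\approx1100$. For a covariate with $R^2=0.95$, the rule $N(1-R^2)$ suggests 28 units per arm.

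In Theorem 1(i) we have $1-d=2\Phi(-\delta/2)\approx0.92034$ and
$$\rho=\frac{\Phi(-\delta/2)+e^{\delta^2}\Phi(-3\delta/2)}{(1-d)^2}\approx1.01277 .$$
With $n_k=28$ this gives $p\le0.256+0.654\sqrt{p(1-p)}$, and so $p<0.58$. Thus every level 0.025 test of $F_j=F_k$ has power below 58\% in a trial planned for 90\%. The same inequality shows that 90\% power requires at least 40 units per arm. Both statements hold in finite samples and for arbitrary covariates.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

Bugni, F. A., Canay, I. A. and Shaikh, A. M. (2018). Inference under covariate-adaptive randomization. \emph{J. Amer. Statist. Assoc.} 113, 1784--1796.

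Chen, X. and Li, F. (2026). Design-based theory for covariate adjustment in generalized pairwise comparisons. arXiv:2602.18383.

DeLong, E. R., DeLong, D. M. and Clarke-Pearson, D. L. (1988). Comparing the areas under two or more correlated receiver operating characteristic curves: a nonparametric approach. \emph{Biometrics} 44, 837--845.

Ghosh, A., Deb, N., Karmakar, B. and Sen, B. (2026). Robustness and efficiency of Rosenbaum's rank-based estimator in randomized trials: a design-based perspective. arXiv:2111.15524.

Hanley, J. A. and Lippman-Hand, A. (1983). If nothing goes wrong, is everything all right? \emph{JAMA} 249, 1743--1745.

Lou, Z., Shao, J., Ye, T., Wang, T., Yi, Y. and Du, Y. (2026a). Covariate adjustment for Wilcoxon two sample statistic and test. arXiv:2602.16040.

Lou, Z., Shao, J., Qian, Y., Wang, T., Yi, Y., Du, Y. and Ye, T. (2026b). Shape-preserving covariate adjustment via empirical likelihood in randomized experiments. arXiv:2608.19423.

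Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. \emph{Proceedings of COLT}.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Quade, D. (1967). Rank analysis of covariance. \emph{J. Amer. Statist. Assoc.} 62, 1187--1200.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 756--778.

Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I. and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
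\par\endgroup

\appendix

\section{Preliminary Lemmas}

To prove validity, it suffices to bound the rejection probability along an arbitrary sequence of null laws, and we may pass to subsequences freely. The tests that we construct are analyzed on the two independent samples of Section 3.1.

\medskip\noindent{\bf Lemma 1.} For each $n$, let the $\xi_i$ be finitely many independent variables with mean 0, all bounded by a fixed constant, and put $s_n^2=\sum E\xi_i^2$. Let $B_n$ be events, and let $T$ and $\hat c\ge0$ satisfy
$$T\le\sum\xi_i+o_p(1+s_n),\qquad \hat c=\Big(\sum\xi_i^2\Big)^{1/2}+o_p(1+s_n).$$
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $s_n\to\infty$;
\item[(b)] $s_n=O(1)$, $\max_iE\xi_i^2\to0$, all $|\xi_i|$ are at most a nonrandom $1+o(1)$, and $I(B_n)\max_i|\xi_i|=o_p(1)$.
\end{enumerate}
Then $\limsup P\{B_n,\,T>t_\alpha(\hat c)\}\le\alpha$. If $T=\sum\xi_i+o_p(1+s_n)$, then also
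$$\limsup P\{B_n,\ \hat c\ge c_\alpha^*,\ |T|>z_{\alpha/2}\,\hat c\}\le\alpha .$$

\noindent\emph{Proof.} In case (a), $\sum\xi_i/s_n$ is asymptotically $N(0,1)$. Also $\hat c/s_n\to1$ in probability, because $\Var\sum\xi_i^2=O(s_n^2)$. Both claims follow, the first because $t_\alpha(\hat c)\ge z_\alpha\hat c$.

In case (b), let $\ell_n\to0$, and put $p_i=P(|\xi_i|>\ell_n)$ and $C_n=\{\max_i|\xi_i|\le\ell_n\}$. Choose $\ell_n$ to decrease so slowly that $\max_ip_i\to0$ and $P(B_n\setminus C_n)\to0$. Along a subsequence $\sum p_i\to\lambda\in[0,\infty]$, and so $P(C_n)\to e^{-\lambda}$. If $\lambda\ge\log(1/\alpha)$, we are done. Assume otherwise.

Given $C_n$, the $\xi_i$ are independent and bounded by $\ell_n$. Since $E\xi_i=0$, their conditional means $\mu_i$ satisfy
$$|\mu_i|\le\{1+o(1)\}\,p_i/(1-p_i).$$
Along a further subsequence, $\sum\mu_i\to\mu$ with $|\mu|\le\lambda$, and $\sum E(\xi_i^2\mid C_n)\to c^2$ for some $c\ge0$. Moreover, $\sum\mu_i^2\le\ell_n\sum|\mu_i|\to0$ and $\Var(\sum\xi_i^2\mid C_n)=O(\ell_n^2)$. Given $C_n$, therefore, $\sum\xi_i$ converges in distribution to $N(\mu,c^2)$ and $\hat c\to c$ in probability.

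If $c>0$, use $t_\alpha(\hat c)\ge\lambda+\hat c\,z_{\alpha e^\lambda}$. The conditional probability of $T>t_\alpha(\hat c)$ is then at most $\alpha e^\lambda+o(1)$. If $c=0$, it tends to 0, because $\mu<\log(1/\alpha)=t_\alpha(0)$. Multiplying by $P(C_n)$ proves the first claim.

The probability in the second claim tends to 0 if $c<c_\alpha^*$. Otherwise its upper limit is at most $e^{-\lambda}\Pi(|\mu|/c)\le\alpha\exp(-\lambda+c_\alpha^*|\mu|/c)\le\alpha$. \hfill$\square$

\medskip\noindent{\bf Lemma 2.} Let $\psi:\mathbb R\to[0,1]$ be Lipschitz. For a retained unit $i$ put $e_i=\psi(Y_{iA_i})-\psi(S_i)$, with arm means $\bar e_j$ and $\bar e_k$. Let
$$T=m(\bar e_k-\bar e_j),\qquad \hat c^{\,2}=\sum_{t=j,k}(m/m_t)^2\sum_{i\in{\rm arm}\,t}(e_i-\bar e_t)^2 .$$
The test that rejects when $T>t_\alpha(\hat c)$ and $\max_i|e_i|\le1/\log n$ is valid for $F_j=F_k$. Under (D) and (\ref{model}) with $\sigma\ge0$, put
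$$\Delta=\pi_*\gamma\,E\psi'(S),\qquad c_\psi=\pi_*\omega\sigma\{E\psi'(S)^2\}^{1/2}.$$
If $c_\psi>0$, the power tends to $\Phi[\{\Delta-t_\alpha(c_\psi)\}/c_\psi]$. If $c_\psi=0$ and $\Delta>\log(1/\alpha)$, it tends to 1.

\medskip\noindent\emph{Proof.} Under the null, $e$ has the same mean $\nu$ in both arms. Let $\xi_i=\pm(m/m_t)(e_i-\nu)$, with the plus sign in arm $k$. Then $T=\sum\xi_i$ and $\hat c^{\,2}=\sum\xi_i^2+O_p(s_n^2/n)$. If $s_n\to\infty$, apply Lemma 1(a). If $s_n=O(1)$, then $\Var(e)\to0$ in both arms. When $\nu$ has a nonzero limit, the condition on $\max_i|e_i|$ fails with probability tending to 1. When $\nu\to0$, we have $|\xi_i|\le1+|\nu|$, and Lemma 1(b) applies.

Under (\ref{model}), dominated convergence gives $\sqrt n\,e\to\sigma\psi'(S)\varepsilon$ in $L^4$ in both arms. Since $f'$ is integrable,
\begin{equation}\label{L1}
n(f_j-f_k)\to\gamma f'\quad\text{in }L^1 .
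\end{equation}
Hence $ET\to-\pi_*\gamma\int\psi f'=\Delta$. By Lyapunov's theorem, $T$ is asymptotically $N(\Delta,c_\psi^2)$. The fourth moment bound gives $\hat c\to c_\psi$ in probability and $\max_i|e_i|=O_p(n^{-1/4})$. The limits of the power follow. \hfill$\square$

\medskip\noindent{\bf Lemma 3.} Assume (D). Obtain $P^*$ from $P$ by multiplying the law of $(\bX,Y_t)$ by $1+a_t$ for $t=j,k$, where
$$E(a_t\mid\bX)=0,\qquad\sup|a_t|\to0,\qquad n(\pi_jEa_j^2+\pi_kEa_k^2)\to\tau^2,\quad\tau\ge0 .$$
If $\limsup E_{P^*}\phi\le\alpha'\in(0,1)$, then $\limsup E_P\,\phi\le\Phi(\tau-z_{\alpha'})$.

\medskip\noindent\emph{Proof.} The log likelihood ratio of the observed data is $\sum a-\frac12\{1+o(1)\}\sum a^2$, with sums over the units in arms $j$ and $k$. Under $P$, given all $Z_i$ and $A_i$, the terms $a$ are independent, centered and uniformly small. Their total variance $\sum_{z,t}n_{zt}E(a_t^2\mid Z=z)$ tends to $\tau^2$ in probability by (D), and so does $\sum a^2$. The log likelihood ratio is thus asymptotically $N(-\tau^2/2,\tau^2)$. The claim follows from the Neyman-Pearson lemma and Le Cam's third lemma (van der Vaart, 1998, Chapter 6). \hfill$\square$

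\medskip\noindent{\bf Lemma 4.} Suppose that $f_j\to f$, $f_k\to f$ and $n(f_j-f_k)\to q'$ in $L^1$, where $q$ is absolutely continuous and vanishes wherever $f$ does. Then $nd\to\frac12\int|q'|$ and $n\int(\sqrt{f_j}-\sqrt{f_k})^2\to0$.

\medskip\noindent\emph{Proof.} The first claim is immediate. Let $\rho_n=|\sqrt{f_j}-\sqrt{f_k}|/(\sqrt{f_j}+\sqrt{f_k})\le1$. Then
$$n\int(\sqrt{f_j}-\sqrt{f_k})^2=\int n|f_j-f_k|\,\rho_n\le o(1)+\int|q'|\,\rho_n .$$
On $\{f=0\}$ we have $q'=0$ almost everywhere. Every subsequence has a further subsequence along which $\rho_n\to0$ almost everywhere on $\{f>0\}$. Dominated convergence completes the proof. \hfill$\square$

\section{Proof of Theorem 1}

(i) We have $Ew(Y_k)=1-d$. So $W=(1-d)^{-n_k}\prod_{i:A_i=k}w(Y_{ik})$ has mean 1 and variance $\rho^{n_k}-1$. By (\ref{key}),
$$\alpha(1-d)^{-n_k}\ge E(\phi W)=p+{\rm Cov}(\phi,W).$$
Now use the Cauchy-Schwarz inequality and $\Var(\phi)\le p(1-p)$.

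(ii) The assumptions are symmetric in $j$ and $k$, so let $\pi_k=\pi_*$. Put $\zeta_i=1-w(Y_{ik})$. Then $E\zeta=d$. Also $nE\zeta^2\to0$, because $(1-w)^2f_k\le4(\sqrt{f_j}-\sqrt{f_k})^2$. Given all $Z_i$ and $A_i$, the sum $\sum_{i:A_i=k}\zeta_i$ has mean
$$\sum_zn_{zk}E(\zeta\mid Z=z)=\{1+o_p(1)\}\,n\pi_kd .$$
Its conditional variance has expectation at most $nE\zeta^2$. The sum therefore tends to $\lambda$ in probability, while $\sum\zeta_i^2\to0$ in probability. The product in (\ref{key}) lies in $[0,1]$ and tends to $e^{-\lambda}$ in probability. Hence $\alpha\ge e^{-\lambda}\limsup E_P\,\phi$.

(iii) Along a subsequence with $n\delta_n\to\gamma<\infty$, Lemma 4 applies with $q=\gamma f$. Unimodality gives $\int|f'|=2\max f$. By (ii), $p\le\alpha\exp(\pi_*\gamma\max f)$, which proves (\ref{floor}).

For the converse, take $S=Y_j$, so that the outcomes follow (\ref{model}) with $\sigma=0$. Let $\psi$ rise linearly from 0 to 1 on a short interval around a mode of $f$. If the interval is short enough, then $\Delta>\log(p/\alpha)$. The test $\phi$ of Lemma 2 at level $\alpha/p$ then has power tending to 1. So $p\phi$ is valid at level $\alpha$ and has limiting power $p$. \hfill$\square$

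\section{Proof of Theorem 2}

\emph{Step 1: an expansion along any sequence of laws.} Define
$$b=\frac{\sum_tm_t^{-1}E(u_tv)}{\sum_tm_t^{-1}Ev^2},\qquad e=u_t-bv\ \text{ in arm }t .$$
Since $Eu_t^2\le1/4$ and $Ev^2=1/12$, we have $|b|\le\sqrt3$. For a unit from arm $j$ and an independent primed unit from arm $k$, let
$$K^Y=I(Y_j\le Y_k')-\tfrac12,\qquad K^S=I(S\le S')-\tfrac12,\qquad K=K^Y-bK^S,\qquad\kappa^2=\Var(K).$$
Then $EK=\theta-\frac12$. The centered projections of $K$ are $-e$ in arm $j$ and $e$ in arm $k$, so $Ee^2\le\kappa^2$. Put $\xi_i=\pm(m/m_t)e_i$, with the plus sign in arm $k$. We claim that
\begin{equation}\label{exp}
m(\widetilde U-\theta)=\sum\xi_i+O_p(\kappa),\quad m\,\SE=\Big(\sum\xi_i^2\Big)^{1/2}+O_p(\kappa),\quad\max_i|\hat e_i-e_i|=o_p(1).
\end{equation}

Let $\bar K$ be the mean of the $m_j\times m_k$ array of values of $K$. The degenerate part of its Hoeffding decomposition has variance at most $\kappa^2/(m_jm_k)$. Hence $m(\bar K-EK)=\sum\xi_i+O_p(\kappa)$.

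Let $e^*=\hat u-b\hat v$. In arm $k$, $e_i^*$ is a column mean of the array minus $\bar K$. In arm $j$, it is $\bar K$ minus a row mean. Thus $E(e_i^*-e_i)^2=O(\kappa^2/n)$, and $\|e^*-e\|=O_p(\kappa/n)$. In the same way, $\|\hat v-v\|=O_p(1/n)$. It follows that $n\|\hat v\|^2\to\omega^2/12$ in probability. Also $\|e\|=O_p(\kappa n^{-1/2})$.

By the choice of $b$, the variable $\langle e,v\rangle$ has mean 0, and its variance is $O(\kappa^2n^{-3})$. Therefore
$$\hat b-b=\frac{\langle e,v\rangle+\langle e^*-e,\hat v\rangle+\langle e,\hat v-v\rangle}{\|\hat v\|^2}=O_p(\kappa n^{-1/2}).$$
We have
$$\widetilde U-\tfrac12=\bar K-(\hat b-b)(U^S-\tfrac12),\qquad\hat e=e^*-(\hat b-b)\hat v ,$$
and $U^S-\frac12=O_p(n^{-1/2})$. This proves the first two parts of (\ref{exp}). The third follows from the bound on $\hat b-b$ and the Dvoretzky-Kiefer-Wolfowitz inequality.

\medskip\noindent\emph{Step 2: small residuals force concordance.} Suppose that $\theta\to\frac12$, $b\to b_0$, and $e\to0$ in probability in both arms. We show that
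\begin{equation}\label{conc}
|b_0|=1,\qquad P(K^Y\ne b_0K^S)\to0,\qquad\kappa\to0 .
\end{equation}
Both $F_j(Y_k)$ and $F_k(Y_j)$ converge in distribution to $\frac12+b_0v$, so $|b_0|\le1$. For $0<a<1$ choose $y_a$ with $F_j(y_a)=a$. Then
$$P\{F_j(Y_k)<a\}\le F_k(y_a)\le P\{F_j(Y_k)\le a\}.$$
If $|b_0|<1$, take $a<(1-|b_0|)/2$. The display gives $F_k(y_a)\to0$. But $P\{F_k(Y_j)\le F_k(y_a)\}\ge a$, although the limit of $F_k(Y_j)$ is bounded away from 0. This contradiction shows that $|b_0|=1$.

The common limit is thus uniform on $[0,1]$, and $F_k(y_a)\to a$ for every $a$. By monotonicity, $\sup|F_j-F_k|\to0$. Consequently $F_j(Y_k')-F_j(Y_j)-b_0(V'-V)\to0$ in probability. Since $V'-V$ has a fixed continuous law, (\ref{conc}) follows.

\medskip\noindent\emph{Step 3: part (i).} Take any sequence of laws with $\theta\le\frac12$. Let $T=m(\widetilde U-\frac12)$ and $\hat c=m\,\SE$, and let $B_n$ be the second event in (\ref{test}). Note that $\kappa=O(1)$. After passing to a subsequence, there are three cases.

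If $s_n\to\infty$, then (\ref{exp}) and Lemma 1(a) apply.

If $s_n=O(1)$ and $m(\theta-\frac12)\to-\infty$, then $T\to-\infty$ in probability while $\hat c=O_p(1)$. The rejection probability tends to 0.

In the remaining case, $s_n$ and $m(\theta-\frac12)$ are bounded and $b$ converges. Then $Ee^2=O(1/n)$ in both arms, so (\ref{conc}) holds. Hence the remainders in (\ref{exp}) are $o_p(1)$, and
$$|\xi_i|\le\tfrac12+|\theta-\tfrac12|+\tfrac12|b|=1+o(1).$$
Since $\hat c=O_p(1)$, the last part of (\ref{exp}) gives $I(B_n)\max_i|\xi_i|=o_p(1)$. Lemma 1(b) completes the proof.

\medskip\noindent\emph{Step 4: parts (ii) and (iii).} In (ii), $b\to R_0$ and $Ee^2\to(1-R_0^2)/12>0$ in both arms. The limit law follows from (\ref{exp}). As $m\,\SE$ is of exact order $\sqrt n$, both $B_n$ and $m\,\SE\ge c_\alpha$ hold with probability tending to 1.

In (iii), $E(e_t^\circ v)=o(n^{-1/2})$ gives $b=1+o(n^{-1/2})$. So $e=e_t^\circ+o(n^{-1/2})$ uniformly, and (\ref{conc}) holds with $b_0=1$. We have
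$$s_n\to c,\qquad\sum E\xi_i^4=O(1/n),\qquad m(\theta-\tfrac12)\to ch .$$
Thus $T$ is asymptotically $N(ch,c^2)$ and $\hat c\to c$ in probability. The bounds in Step 1 give $\max_i|\hat e_i-e_i|=O_p(n^{-1/2})$, and the fourth moment condition gives $\max_i|e_i|=O_p(n^{-1/4})$. Hence $P(B_n)\to1$, and the stated power follows. \hfill$\square$

\section{Proof of Theorem 3 and Corollary 1}

Exchanging the arms and changing the signs of the outcomes and of $S$ preserves $\theta$ and (C). We may therefore assume $\pi_k=\pi_*$. Fix $\lambda$ with $0<\lambda\le ch$ and $\lambda<\log(1/\alpha)$; the case $\lambda=0$ follows by continuity. We remove part of the effect by a smooth tilt and the rest by rare responses.

\medskip\noindent\emph{The tilt.} Let $\tilde e_t$ be $e_t^\circ I(|e_t^\circ|\le n^{-1/8})$ minus its conditional mean given $\bX$. By (C), $nE(\tilde e_t-e_t^\circ)^2\to0$. With $\tau=h-\lambda/c\ge0$, put
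$$a_j=\frac{\tau\,\tilde e_j}{\pi_j\omega r},\qquad a_k=-\frac{\tau\,\tilde e_k}{\pi_k\omega r}.$$
These satisfy the conditions of Lemma 3 with this $\tau$. Since $E(a_t\mid\bX)=0$, the Wilcoxon effect under $P^*$ is
$$\theta^*=\theta+E(a_ke_k^\circ)-E(a_je_j^\circ)+E\{a_ja_k'(K^Y-K^S)\}.$$
The last term is at most $\{Ea_j^2\,Ea_k^2\,P(K^Y\ne K^S)\}^{1/2}$ in absolute value, which is $o(1/n)$ by (\ref{conc}). Hence $n(\theta^*-\theta)\to-\tau\omega r$, and
$$n\pi_*(\theta^*-\tfrac12)\to c(h-\tau)=\lambda .$$

\noindent\emph{The rare responses.} Fix $\eta\in(0,1)$, and let $F_j^*$ be the distribution of $Y_j$ under $P^*$. Starting from $P^*$, replace $Y_k$ with probability $p_n$ whenever $V>1-\eta$. The replacement is an independent draw $Y$ from $F_j^*$, conditioned on $F_j^*(Y)\le\eta$. This lowers the Wilcoxon effect by $p_nD_n$, where
$$D_n=E_{P^*}\big[I(V>1-\eta)\{F_j^*(Y_k)-\eta/2\}\big]\to\eta(1-\eta).$$
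The limit holds because $\sup|a_t|\to0$ and $F_j(Y_k)-V\to0$ in probability. For large $n$, choose $p_n=(\theta^*-\frac12)/D_n$. The resulting law $P_0$ has Wilcoxon effect exactly $\frac12$.

By (D), the number $N_\eta$ of units in arm $k$ with $V>1-\eta$ is $\{1+o_p(1)\}n\pi_*\eta$. So $(1-p_n)^{N_\eta}\to e^{-\lambda/(1-\eta)}$ in probability. As in (\ref{key}),
$$E_{P_0}\,\phi\ge E_{P^*}\{\phi\,(1-p_n)^{N_\eta}\}.$$
Letting $n\to\infty$ and then $\eta\to0$ gives $\limsup E_{P^*}\phi\le\alpha e^\lambda$. Lemma 3 now proves Theorem 3.

\medskip\noindent\emph{The corollary.} If $\lambda_c\le ch$, the infimum in (\ref{bound}) is attained at $\lambda_c$ and equals the power in Theorem 2(iii). This proves (ii), and also sufficiency in (i). The derivative of $-\lambda/c-z_{\alpha e^\lambda}$ at $\lambda=0$ is $1/c_\alpha-1/c$. It is negative when $c<c_\alpha$, which proves necessity in (i).

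For (iii), reject when $B_n$ holds, $m\,\SE\ge c_\alpha^*$, and $|\widetilde U-\frac12|>z_{\alpha/2}\SE$. Step 3 of Appendix C, with the second claim of Lemma 1, shows that this test is valid for $\theta=\frac12$. By Step 4, its power tends to $\Pi(h)$ when $c>c_\alpha^*$. If $c<c_\alpha^*$, choose $h$ with $\alpha e^{ch}<\Pi(h)$. Taking $\lambda=ch$ in (\ref{bound}) bounds the power by $\alpha e^{ch}$. \hfill$\square$

\section{Proof of Theorem 4}

\emph{Condition (C).} We have $F_j(y)=E\,F_S(y-\sigma n^{-1/2}\varepsilon)$, and $F_S$ has the bounded derivative $f$. By (\ref{L1}),
$$n(\theta-\tfrac12)=n\int F_j\,(f_k-f_j)\to-\gamma\int F_Sf'=\gamma\int f^2 .$$
Dominated convergence gives $\sqrt n\,e_t^\circ\to\sigma f(S)\varepsilon$ in $L^4$. The limit has conditional mean 0 given $\bX$, so (C) holds with the stated $r$ and $h$.

\medskip\noindent\emph{Upper bound.} Fix $0\le\lambda<\log(1/\alpha)$. Let $\chi=\chi(\varepsilon)$ be bounded, with $E\chi=0$ and $E(\varepsilon\chi)=1$. By truncating, centering and rescaling $\varepsilon$, we can make $E\chi^2$ arbitrarily close to 1. Put
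$$a_j=\frac{g_\lambda(S)\chi}{\pi_j\omega^2\sigma\sqrt n},\qquad a_k=-\frac{g_\lambda(S)\chi}{\pi_k\omega^2\sigma\sqrt n}.$$
These satisfy the conditions of Lemma 3 with $\tau=M(\lambda)(E\chi^2)^{1/2}$.

The function $G=g_\lambda f=(\gamma f-\lambda/\pi_*)_+$ is absolutely continuous with integrable derivative. So $\int|G(y-x)-G(y)+xG'(y)|\,dy$ is $o(|x|)$ as $x\to0$, and is always at most $2|x|\int|G'|$. By dominated convergence,
$$\sqrt n\,E\{\chi\,G(\,\cdot-\sigma n^{-1/2}\varepsilon)\}\to-\sigma G'\quad\text{in }L^1 .$$
An extra shift by $\gamma/n$ does not change this limit. Together with (\ref{L1}), this shows that the outcome densities under $P^*$ satisfy
$$n(f_j^*-f_k^*)\to\gamma f'-G'=\{\min(\gamma f,\lambda/\pi_*)\}'\quad\text{in }L^1 .$$
By unimodality, the limit has $L^1$ norm at most $2\lambda/\pi_*$. Lemma 4 and Theorem 1(ii) give $\limsup E_{P^*}\phi\le\alpha e^\lambda$. Apply Lemma 3 and let $E\chi^2\to1$. This bounds the power by $\Phi\{M(\lambda)-z_{\alpha e^\lambda}\}$.

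\medskip\noindent\emph{Attainment.} We use a supporting line, as is customary for convex testing problems (see Armstrong and Koles\'ar, 2018). The function $Q(\lambda)=-z_{\alpha e^\lambda}$ has the positive increasing derivative $\Phi(Q)/\Phi'(Q)$, and it tends to infinity at $\log(1/\alpha)$. The function $M$ is continuous and convex, and it vanishes from $\Lambda=\pi_*\gamma\max f$ on. For $0<\lambda<\Lambda$, differentiation under the integral gives
\begin{equation}\label{der}
M'(\lambda)=-\frac{\int g_\lambda}{\pi_*\omega\sigma\,(\int g_\lambda^2f)^{1/2}} .
\end{equation}
By the Cauchy-Schwarz inequality, $(\int g_\lambda)^2/\int g_\lambda^2f\le\int_{\{g_\lambda>0\}}1/f$. This tends to 0 as $\lambda\uparrow\Lambda$, because $f$ has a unique maximizer. Hence $M+Q$ has a minimizer $\lambda_0<\min\{\Lambda,\log(1/\alpha)\}$.

If $\lambda_0>0$, then $g_{\lambda_0}$ has bounded support. If $\lambda_0=0$, then $M'(0+)\ge-Q'(0)$ is finite. In that case monotone convergence shows that $\int g_0<\infty$ and that (\ref{der}) holds at 0 as a right derivative. In both cases we may define
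$$\psi(y)=\int_{-\infty}^yg_{\lambda_0}\Big/\int g_{\lambda_0}.$$
By Lemma 2 and (\ref{crit}), the test based on $\psi$ is valid and has limiting power
$$\Phi\Big[\inf_{0\le\lambda<\log(1/\alpha)}\big\{(\Delta-\lambda)/c_\psi+Q(\lambda)\big\}\Big].$$
By (\ref{der}), $-1/c_\psi=M'(\lambda_0)$. Also
$$\frac{\Delta-\lambda_0}{c_\psi}=\frac{\int g_{\lambda_0}\,(\gamma f-\lambda_0/\pi_*)}{\omega\sigma\,(\int g_{\lambda_0}^2f)^{1/2}}=M(\lambda_0).$$
Thus $(\Delta-\lambda)/c_\psi$ is the tangent to $M$ at $\lambda_0$. Its sum with $Q$ is convex and has the same value and derivative at $\lambda_0$ as $M+Q$. This sum is therefore also minimized at $\lambda_0$, and the limiting power equals (\ref{env}).

Finally, (\ref{der}) gives $M'(0+)=-\ell/(\pi_*\omega\sigma)$, and $Q'(0)=1/c_\alpha$. So $\lambda=0$ minimizes $M+Q$ exactly when $\pi_*\omega\sigma\ge c_\alpha\ell$, as stated in comment (b) of Section 3.3. \hfill$\square$

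\end{document}
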